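\documentclass[12pt,journal,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sE}{\mathsf{E}}

\begin{document}
\title{Stability and Heavy-Traffic Delay of Multichannel Reservation MAC Protocols Without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ buffered nodes that reserve $M$ data channels through a common control channel, with Bernoulli arrivals and geometric packet lengths. For $M\ge N-1$ we characterize the stability region, apart from equality cases, by a recursive test. The result allows unequal arrival rates, buffering or switching after an interruption, and any nondegenerate finite-state control channel that treats contenders alike. With equal rates, the stability threshold is exactly the saturation throughput. For buffering with Aloha access, the same threshold holds when $M<N/2$, and for every $M$ when the access probability is at most $1/N$. In the remaining buffering cases, at least $83\%$ of it is attained. For equal rates and access probability at most $1/N$, we also find the exact heavy-traffic limit of the mean delay, for every $M$ under buffering and for $M\ge N-1$ under switching. These networks are not monotone: reducing the traffic of a node can destabilize them. We replace the usual dominant system by an exchange argument between two nodes.
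\end{abstract}

\section{Introduction}

In many multichannel medium access control (MAC) protocols, a node first competes on a control channel and then leaves it to transmit on a reserved data channel. This design is a standard baseline for opportunistic spectrum access. It is usually evaluated by its saturation throughput, which is computed as if no queue ever emptied \cite{mo,pawelczak,park}.

Azarfar, Frigon and Sans\`o \cite{afs} removed the saturation assumption for two such protocols. They gave an exact Markov chain, whose size is exponential in the number of nodes even after truncation, and several fixed-point approximations of the delay. They reported that a fixed point can indicate stability when simulation does not. Two basic questions thus remained open: which loads can the network carry, and what is its delay near capacity?

For plain Aloha, the study of stability goes back to \cite{tm,re}. Szpankowski \cite{szp} characterized the stability region recursively, Luo and Ephremides \cite{le} ranked the queues by stability, and Borst, Jonckheere and Leskel\"a \cite{bjl} treated general coupled queues. These results rest on monotonicity: filling one queue cannot help another. Without it, a network can be unstable below its saturation throughputs \cite{ven,ss}. The mean-field analysis of \cite{bmp} is exact only as the number of nodes grows. Reservation protocols are not monotone (Section~\ref{sec:num}), and we know of no earlier exact stability condition or heavy-traffic delay limit for the protocols of \cite{afs} with a general number of nodes.

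Let $N$ be the number of nodes, $M$ the number of data channels, $p$ the Aloha access probability and $\theta$ the saturation throughput per node. Our contributions are the following.
\begin{enumerate}
\item For $M\ge N-1$, which includes the default setting of \cite{afs}, Theorem~\ref{th:region} gives the stability region of both protocols, apart from equality cases. It covers a general class of control channels. With equal arrival rates the threshold is $\theta$.
\item For buffering with Aloha and equal rates, Theorem~\ref{th:scarce} proves the same threshold if $p\le1/N$ or $M<N/2$. It proves stability up to $0.83\,\theta$ for all parameters.
\item For Aloha with $p\le 1/N$ and equal rates $\lambda\uparrow\theta$, Theorem~\ref{th:delay} shows that the mean delay is asymptotic to a constant over $\theta-\lambda$, and identifies the constant. It covers buffering with any $M$ and switching with $M\ge N-1$. The constant is obtained from chains with $O(M)$ phases, whatever $N$ is.
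\end{enumerate}

The key step is to show that a saturated node obtains strictly more throughput than a node whose queue sometimes empties. We compare the two nodes by exchanging their roles, so we never need to know whether they help or hurt the others. The remaining tools are classical. Partially saturated chains come from the theory of Malyshev and Menshikov \cite{fmm}, and our test has the form of those in \cite{szp,le}. Quadratic drift identities are used as in \cite{es}, and they are closed by symmetry as in \cite{sidi,dh}.

Section~\ref{sec:model} describes the model. Sections~\ref{sec:ab} and~\ref{sec:scarce} treat stability with abundant and with scarce channels, and Section~\ref{sec:delay} treats delay. Section~\ref{sec:num} solves a two-node example, and Section~\ref{sec:conc} lists the open cases. Table~\ref{tab} collects the main symbols.

\begin{table}[t]
\caption{Notations}\label{tab}
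\centering
\begin{tabular}{c|l}
\hline
\textbf{Notation}&\textbf{Description}\\ \hline
$N$, $M$& Numbers of nodes and of data channels\\
$\lambda_l$, $Q_l$, $b_l$& Arrival rate, queue length and busy flag of node $l$\\
$I_l$& Indicator that node $l$ reserves a channel in the current slot\\
$k$, $g$& Numbers of busy and of contending nodes\\
$d$, $r$& Completion and release probabilities per slot\\
$w(g)$& Probability that Aloha selects a given contender\\
$\mu_S$& Throughput of a node of $S$ when the set $S$ is saturated\\
$\theta$, $\beta=\theta/d$& Throughput and busy fraction of a node in full saturation\\
$\Delta f(x)$& One-slot drift $\E_xf(X_1)-f(x)$\\ \hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}

There are $N\ge2$ nodes and $1\le M\le N$ data channels; further channels would never be used. Time is slotted. At the end of each slot, node $l$ receives a packet with probability $\lambda_l\in(0,1)$, independently of everything else. Its queue length $Q_l$ includes the packet in service. Its \emph{status} is busy ($\sB$, $b_l=1$) if it holds a channel, empty ($\sE$) if $Q_l=0$, and contending ($\sC$) otherwise.

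In each slot, every busy node independently completes its packet with probability $d$, is interrupted with probability $r-d$, or holds its channel with probability $1-r$. Here $0<d\le r\le1$. In the first two cases it \emph{releases} the channel, and it contends in the next slot if it has a packet. The control channel \emph{selects} at most one contender per slot. That node reserves a channel and is busy in the next slot, unless $k=M$ and no packet is completed in the current slot. In that case it is \emph{blocked} and keeps contending.

Both protocols of \cite{afs} have this form. Let $1/q$ be the mean packet length, $\eta$ the capture probability and $p_c$ the probability of primary activity. The \emph{buffering} protocol has $d=r=q\eta(1-p_c)$. The \emph{switching} protocol, observed after sensing, has $d=q\eta$ and $r=1-(1-q\eta)(1-p_c)$. Both use \emph{Aloha}, which selects each of $g$ contenders with probability
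\[
w(g)=\chi p(1-p)^{g-1},\qquad 0<p<1,\quad 0<\chi\le1 .
\]
Under switching, $\chi$ includes the probability that the reserved channel is available.

More generally, an \emph{anonymous} control channel has a finite internal state. Whether it selects a node, and its next state, are drawn from a law that depends only on $g$ and its current state. The draw is independent of the arrivals and releases, and the selected node is uniform among the contenders. We require two nondegeneracy conditions. The probability of a selection lies in $(0,1)$ whenever $g\ge1$. There is also a reset state that can be reached from every state, for each fixed $g$, through slots without a selection. This class allows capture, a common adaptive access probability, and Markov primary activity on the control channel.

We allow $Q_l=\infty$ and then call node $l$ \emph{saturated}. This makes the state space of the Markov chain $X_t$ compact, and the transition kernel preserves continuous functions. The \emph{face} $\Omega_S$ is the countable set of states whose set of saturated nodes is $S$. The chain never changes face. Let $o\in\Omega_S$ be the state in which the nodes of $S$ contend, the others are empty, and the control channel is reset. It is reachable from every state of $\Omega_S$.

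A face is \emph{ergodic} if it carries a stationary distribution $\pi_S$. This distribution is unique and charges every state reachable from $o$. By symmetry, all $i\in S$ then have the same throughput $\mu_S=d\,\pi_S(b_i)$. The fully saturated face is finite, and we set $\theta=\mu_{\{1,\dots,N\}}$. The network is \emph{stable} if $\Omega_\emptyset$ is ergodic.

\section{Abundant Channels: Stability Analysis}\label{sec:ab}

Number the nodes so that $\lambda_1\ge\dots\ge\lambda_N$, and write $\theta_m=\mu_{\{1,\dots,m\}}$ when this face is ergodic. The only arrival rates on which $\theta_m$ depends are $\lambda_{m+1},\dots,\lambda_N$.

\begin{theorem}\label{th:region}
Let $M\ge N-1$, with either protocol and any anonymous control channel. Test the inequalities $\lambda_m<\theta_m$ for $m=N,N-1,\dots,1$, stopping at the first failure. Every $\theta_m$ that is reached is well defined.
\begin{enumerate}
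\item If all tests pass, the network is stable and the stationary queue lengths have a finite exponential moment.
\item If the first failed test has $\lambda_m>\theta_m$, the network is transient.
\end{enumerate}
With equal rates $\lambda$, the network is stable for $\lambda<\theta$ and transient for $\lambda>\theta$.
\end{theorem}

As for plain Aloha, the thresholds $\theta_m$ with $m<N$ are defined by stationary distributions and need not have a closed form. In the lemmas below, $M$ is arbitrary unless stated otherwise.

\subsection{The Exchange Argument}

Fix two nodes $i\ne j$ and write $\lambda=\lambda_j$. Let $y$ denote the complete state of the other nodes and of the control channel. For example, $(\sC,\sB,y)$ means that $i$ contends and $j$ is busy. We use two auxiliary processes.
\begin{itemize}
\item \emph{Process I} starts from $(\sC,\sE,y)$, and $j$ receives no packets. Let $\sigma\ge1$ be the slot in which $i$ first reserves a channel. Put $h(y)=\E(1-\lambda)^\sigma$. Since $\Pr(\sigma=1)$ is bounded away from zero, so is $h$.
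\item \emph{Process II} starts from $(\sC,\sB,y)$ with $i$ and $j$ saturated. It stops when they have the same status, which takes a time with geometric tail. Let $v(y)$ be the mean number of reservations by $i$ minus that by $j$. These reservations alternate, starting with $i$. Hence $v\ge 0$, and $v$ is at most the probability that $i$ reserves no later than the slot in which $j$ first releases.
\end{itemize}
On states with $Q_i\ge1$, define
\[
\Phi_{ij}(\sC,\sB,y)=v(y),\qquad \Phi_{ij}(\sB,\sC,y)=-v(y),\qquad \Phi_{ij}(\sC,\sE,y)=h(y),
\]
and $\Phi_{ij}=0$ for the other statuses. On states with $Q_i\ge2$, put
\begin{equation}\label{eq:D}
D_{ij}=\E_x[I_i-I_j]+\Delta\Phi_{ij}=r(b_i-b_j)+\Delta(\Phi_{ij}+b_i-b_j).
\end{equation}
The second equality follows from $\Delta b_l=\E_xI_l-rb_l$.

\begin{lemma}\label{lem:D}
We have $D_{ij}=0$ if $Q_j\ge2$, and $D_{ij}\ge0$ unless the statuses are $(\sB,\sE)$. At $(\sB,\sE,y)$,
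\begin{equation}\label{eq:BE}
D_{ij}=r(1-\lambda)\,\E[h(y')-\kappa v(y'')],\qquad \kappa=\frac{\lambda(1-r)}{r(1-\lambda)},
\end{equation}
where $y'$ and $y''$ are the next values of $y$ given that $i$ releases and holds, respectively.
\end{lemma}

\begin{proof}
If $Q_j\ge2$, both nodes behave as saturated nodes for one slot. Then $D_{ij}=0$ by symmetry when their statuses agree, and by the first-step equation for $v$ when they differ.

If $Q_j=1$, the only change is that $j$ may become empty instead of contending. This raises the next value of $\Phi_{ij}$, either from $0$ to $h$ or from $-v$ to $0$.

At $(\sC,\sE,y)$, let $y_1$ be the next value of $y$. Then $h(y)=(1-\lambda)\E[I_i+(1-I_i)h(y_1)]$, so
\[
D_{ij}=\E\big[I_i(1-\lambda v(y_1))+(1-I_i)(1-\lambda)h(y_1)\big]-h(y)=\lambda\E[I_i(1-v(y_1))]\ge0 .
\]
From $(\sB,\sE)$, the pair moves to $(\sC,\sE)$ with probability $r(1-\lambda)$ and to $(\sB,\sC)$ with probability $(1-r)\lambda$. Otherwise $\Phi_{ij}$ stays zero. This gives \eqref{eq:BE}.
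\end{proof}

The property that we need is therefore
\begin{equation}\label{eq:F}
D_{ij}\ge\delta\quad\text{at all states with statuses }(\sB,\sE),\text{ for some }\delta>0.
\end{equation}
Since $\kappa/(1-\lambda)$ is nondecreasing in $\lambda$,
\begin{equation}\label{eq:kappa}
\lambda\le r/(1+r)\quad\Longrightarrow\quad\kappa\le(1-r^2)(1-\lambda).
\end{equation}

\begin{lemma}\label{lem:ab}
If $M\ge N-1$ and $\lambda\le r/(1+r)$, then \eqref{eq:F} holds.
\end{lemma}

\begin{proof}
Blocking is impossible when two nodes are not busy. Run Processes I and II from the same $y$, with the same random draws for the control channel and the other nodes. Until $i$ is selected or $j$ releases, they have the same contenders and nobody is blocked, so their values of $y$ agree. In Process I, node $i$ reserves as soon as it is selected, and $\sigma$ is independent of the release time of $j$ in Process II. Hence
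\[
v(y)\le\E(1-r)^{\sigma-1}\le h(y)/(1-\lambda).
\]
By \eqref{eq:kappa}, $\kappa v\le(1-r^2)h$. Nobody is blocked at $(\sB,\sE)$ either, so we may take $y'=y''$ in \eqref{eq:BE}. This gives $D_{ij}\ge r^3(1-\lambda)\inf h$.
\end{proof}

\begin{lemma}\label{lem:fair}
Let $\Omega_S$ be ergodic, $i\in S$ and $j\notin S$. Then $\lambda_j\le r/(1+r)$. If \eqref{eq:F} holds, then $\mu_S>\lambda_j$.
\end{lemma}

\begin{proof}
Under $\pi_S$, the queue $Q_j$ is stationary with bounded increments, so $\lambda_j=d\,\pi_S(b_j)$. Also $r\pi_S(b_j)=\E I_j\le1-\pi_S(b_j)$, which proves the first claim. Averaging \eqref{eq:D} gives $\pi_S(D_{ij})=(r/d)(\mu_S-\lambda_j)$. The left side is positive by Lemma~\ref{lem:D} and \eqref{eq:F}, because $(\sB,\sE)$ is reachable from $o$.
\end{proof}

\subsection{From Faces to Stability}

\begin{lemma}\label{lem:drift}
Fix a set $S_0$. Suppose that there are weights $a_l>0$ with $\sum_{l\in S\setminus S_0}a_l(\lambda_l-\mu_S)<0$ for every ergodic face with $S\supsetneq S_0$. Then $\Omega_{S_0}$ is ergodic, and its finite queues have an exponential moment.
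\end{lemma}

\begin{proof}
Let $f=\sum_{l\notin S_0}a_l(\lambda_l-db_l)$, and let $\mathcal K$ be the compact union of the faces with $S\supsetneq S_0$. Every stationary distribution on $\mathcal K$ is a mixture of the $\pi_S$. Nodes outside $S$ contribute zero to $\pi_S(f)$. So there is $\delta>0$ such that $f$ has mean at most $-2\delta$ under every such distribution.

It follows that, for some $T$, we have $T^{-1}\sum_{t<T}\E_xf(X_t)<-\delta$ for all $x\in\mathcal K$. Otherwise a weak limit of time-averaged laws would be stationary on $\mathcal K$ and would give $f$ a mean of at least $-\delta$.

By continuity, the states of $\Omega_{S_0}\cup\mathcal K$ where this inequality fails form a compact subset of the discrete set $\Omega_{S_0}$, hence a finite set. Outside it, $L=\sum_{l\notin S_0}a_lQ_l$ has $T$-step drift below $-\delta T$. Its increments are bounded, so $\E_xe^{sL(X_T)}\le(1-c)e^{sL(x)}+C$ on $\Omega_{S_0}$ for some $s,c,C>0$. Thus $\sup_t\E_xe^{sL(X_t)}<\infty$, which gives both claims.
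\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:region}]
Suppose that the tests for $N,\dots,m+1$ have passed, where $m\ge0$. Consider an ergodic face with $S\supsetneq\{1,\dots,m\}$, and let $l=\max S$. If $S=\{1,\dots,l\}$, then $\lambda_l<\theta_l=\mu_S$. Otherwise some $j<l$ lies outside $S$, and Lemmas~\ref{lem:ab} and~\ref{lem:fair} give $\mu_S>\lambda_j\ge\lambda_l$.

In both cases the node of $S$ with the largest index has negative drift. There are finitely many faces, so Lemma~\ref{lem:drift} applies with $a_l=K^l$ for large $K$. Hence $\Omega_{\{1,\dots,m\}}$ is ergodic. This shows that the next test is defined, and for $m=0$ it proves part 1.

Suppose next that $m\ge1$ and $\lambda_m>\theta_m$. Start the chain on $\Omega_{\{1,\dots,m\}}$ from $o$. By the ergodic theorem, arrivals minus departures tend to $+\infty$ at each node $l\le m$. For large $K$, with positive probability none of these differences ever falls below $2-K$. Now start the real network in the same state, but with $K$ packets at each of these nodes. On that event it follows the same path and $Q_1\to\infty$. This starting state is reachable from every state, which proves part 2. The argument does not use the assumption on $M$.

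With equal rates $\lambda<\theta=\theta_N$, each later test passes by Lemmas~\ref{lem:ab} and~\ref{lem:fair}.
\end{proof}

\section{Scarce Channels: Buffering MAC Protocol}\label{sec:scarce}

With fewer channels, the other nodes can tell an empty node from a busy one, because the empty node leaves a channel free. Processes I and II then separate. This happens only when almost all channels are in use and contention is low. From that point we compare with the saturated network instead. Recall that $\beta=\theta/d\le M/N$.

\begin{theorem}\label{th:scarce}
Consider the buffering protocol with Aloha and equal rates $\lambda$. The network is transient for $\lambda>\theta$. It is stable, with an exponential moment, for all $\lambda<\theta$ if one of the following holds:
\begin{enumerate}
\item[(a)] $p\le1/N$;
\item[(b)] $\beta\le M/(2M+1)$, which is automatic when $M<N/2$;
\item[(c)] $M\ge N-1$.
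\end{enumerate}
For all parameters, it is stable for $\lambda\le0.83\,\theta$.
\end{theorem}

Transience and case (c) were proved above. By Lemmas~\ref{lem:fair} and~\ref{lem:drift} with unit weights, it remains to verify \eqref{eq:F} when $n=N-M\ge2$. We allow $\lambda=\theta$ for later use. Note that $\theta\le r/(1+r)$, by the argument of Lemma~\ref{lem:fair}. If $r=1$, then $\kappa=0$ and \eqref{eq:F} is immediate, so let $r<1$.

\subsection{Reservation Period in a Crowded State}

Call a slot \emph{frozen} if it starts with $k=M$ and has no completion. Let $A$ be the number of busy nodes in the stationary saturated network, and let $G=N-A$. Define
\[
\bar w=\E[w(G)\mid\text{unfrozen}],\qquad u=r/\bar w,\qquad z=r/w(1),\qquad\rho=\lambda/r\le\beta .
\]
Since $w$ is decreasing, Chebyshev's association inequality gives
\[
Nr\beta=\E[Gw(G);\text{unfrozen}]\le\bar w\,\E[G;\text{unfrozen}]\le\bar wN(1-\beta).
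\]
Together with $\bar w\le w(1)\le 1$ and $\beta\le M/N$, this yields
\begin{equation}\label{eq:u}
r\le z\le u\le\frac{1-\beta}{\beta},\qquad \frac nM\le\frac{1-\beta}{\beta}.
\end{equation}
Call $y$ \emph{crowded} if it has at least $M-1$ busy nodes.

\begin{lemma}\label{lem:crowd}
For crowded $y$ we have $h(y)\ge h_*$, where
\[
\frac1{h_*}=1+\frac{\rho(u+n/M)}{(1-\lambda)(1-\rho/M)} .
\]
\end{lemma}

\begin{proof}
Run Process I. Let $\zeta\ge1$ be an independent geometric variable with parameter $\lambda$, and let $\tau=\min(\sigma,\zeta)$. Then $\lambda\E\tau=1-h$, and $h_0:=\Pr(\sigma\le\zeta)=h/(1-\lambda)$. We count the unfrozen and the frozen slots up to $\tau$.

\emph{Unfrozen slots.} Let $\tilde A$ be the chain $A$ with its frozen slots deleted, and let $\tilde P$ be its kernel. The stationary mean of $w(N-\tilde A)$ is $\bar w$. So there is a function $\varphi$ with $w(N-a)-\bar w=\varphi(a)-\tilde P\varphi(a)$. Start $\tilde A$ at a maximizer of $\varphi$, and advance it once in each unfrozen slot of Process I.

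Let $s=N-g$ be the number of \emph{silent} (busy or empty) nodes. We construct a coupling with $\tilde A\le s$ until $i$ reserves. Initially $s\ge M$. Node $j$ is always silent, and each other silent node remains so with probability at least $1-r$, since $\lambda\le r$. There are four cases.
\begin{itemize}
\item After a frozen slot, $s\ge M$.
\item If $k<M$ and $\tilde A=s$, match the busy nodes of $\tilde A$ with the silent nodes, so that no more of the former hold than of the latter remain silent. (When $\tilde A=M$, conditioning on a completion only lowers the number that hold.) The two systems have equally many contenders, so they can share the selection draw. Process I is not blocked.
\item If $k<M$ and $\tilde A<s$, make the same matching without using $j$. Node $j$ then compensates for a possible reservation in $\tilde A$.
\item If $k=M$ and the slot is unfrozen, the number of nodes that hold is $\mathrm{Bin}(M,1-r)$ conditioned to be below $M$. This is also the law in $\tilde A$ when $\tilde A=M$. It dominates $\mathrm{Bin}(M-1,1-r)$, as one sees by conditioning on the lowest-numbered node that completes. So it dominates the law in $\tilde A$ in every case, and $j$ again compensates for a reservation.
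\end{itemize}
In an unfrozen slot, $i$ therefore reserves with probability $w(N-s)\ge w(N-\tilde A)$. Sum this inequality up to $\tau$. If $m$ is the mean number of unfrozen slots, optional stopping gives
\[
h_0\ge\bar w\,m+\max\varphi-\E\varphi(\tilde A_{\rm end})\ge\bar w\,m .
\]

\emph{Frozen slots.} A run of frozen slots can begin only in the first slot, or just after another node has made a reservation that leaves all $M$ channels busy. The slot of that reservation starts with $k\ge M-1$, so it has $g\le n$. In such a slot the other contenders are together at most $n-1$ times as likely to reserve as $i$. The mean number of these reservations up to $\tau$ is thus at most $(n-1)h_0$. Each run, possibly empty, has mean length $((1-r)^{-M}-1)^{-1}\le1/(Mr)$.

Adding the two counts,
\[
1-h\le\rho uh_0+\frac\rho M\big(1+(n-1)h_0\big)\le\rho\Big(u+\frac nM\Big)\frac h{1-\lambda}+\frac\rho M(1-h),
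\]
which rearranges to the claim.
\end{proof}

\subsection{Completing the Exchange}

\begin{lemma}\label{lem:C}
Property \eqref{eq:F} holds if
\begin{equation}\label{eq:C}
\rho^2(u+n/M)\le(1-\rho/M)\big[1-\rho+(1-\lambda)(z-r)\big].
\end{equation}
\end{lemma}

\begin{proof}
Node $i$ is selected with probability at most $w(1)$ in each slot. Hence $v\le\bar v:=1/(1+z-r)$. Since
\[
\frac1{\kappa\bar v}=1+\frac{1-\rho+(1-\lambda)(z-r)}{\rho(1-r)}
\]
and $1-r<1-\lambda$, condition \eqref{eq:C} gives $\kappa\bar v<h_*$. Put $\xi=\max(1-r^2,\kappa\bar v/h_*)<1$.

Couple Processes I and II as in Lemma~\ref{lem:ab}. Let $T\ge0$ be the number of slots until $y$ is first crowded in Process I. Neither process has blocking in these slots while they remain coupled. By the Markov property and Lemma~\ref{lem:crowd},
\begin{align*}
v(y)&\le\E[(1-r)^{\sigma-1};\sigma\le T]+\bar v\,\E[(1-r)^T;T<\sigma],\\
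h(y)&\ge\E[(1-\lambda)^{\sigma};\sigma\le T]+h_*\E[(1-\lambda)^T;T<\sigma].
\end{align*}
With \eqref{eq:kappa}, this gives $\kappa v(y)\le\xi h(y)$.

In \eqref{eq:BE}, construct $y'$ and $y''$ from the same draws. They differ only if the completion by $i$ unblocks a selected node. In that event $y'$ is crowded, so $\kappa v(y'')\le\kappa\bar v\le\xi h(y')$. Thus $D_{ij}\ge r(1-\lambda)(1-\xi)\inf h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scarce}]
By \eqref{eq:u}, condition \eqref{eq:C} follows from
\[
2\rho(\lambda/\theta-\rho)\le(1-\rho/M)(1-\rho).
\]
This holds if $\rho\le M/(2M+1)$, which proves (b) and covers $M=1$. If $M\ge2$ and $\lambda\le0.83\,\theta$, it follows from $2.5\rho^2-3.16\rho+1>0$. That quadratic has negative discriminant.

For (a), we first bound $\bar w$. In the saturated network, write the next value of $A$ as $A'+I$, where $A'$ nodes hold and $I$ indicates a reservation. Given $A$, the variables $A'$ and $I$ have nonpositive covariance. Stationarity of $A(A-1)$ gives
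\[
r(2-r)\E[A(A-1)]=2\E[A'I]\le2(1-r)\E[AI].
\]
Hence $\E[AI]\ge r\,\E A\,(\E A-1)$. Since $\E I=r\,\E A$ and $\E A=N\beta$, we get $\E[G-1\mid I=1]\le N(1-\beta)$.

The law of $G$ given $I=1$ is its law in an unfrozen slot, reweighted by $Gw(G)$. This weight is nondecreasing when $p\le1/N$. Therefore $\E[G-1\mid\text{unfrozen}]\le N(1-\beta)$, and Bernoulli's inequality gives $\bar w\ge\beta w(1)$. In other words, $u\le z/\beta$.

The left side of \eqref{eq:C} is now at most $\rho z+\rho(1-\rho)$. Each of $\rho/M$, $\lambda$ and $w(1)$ is at most $1/N$, and $(1-1/N)^2\ge1-2/N\ge\rho$. As $z-r=z(1-w(1))$, the right side is at least $(1-1/N)(1-\rho+\rho z)$. By \eqref{eq:u}, $\rho z\le1-\rho$. So the right side minus the left side is at least $(1-\rho)(1-\rho-2/N)\ge0$.
\end{proof}

\section{Heavy-Traffic Delay Analysis}\label{sec:delay}

We now take Aloha and equal rates $\lambda=\theta-\varepsilon$. By Little's law, the mean system time of a packet is $W=\E Q_1/\lambda$.

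Let $V_l\ge0$ be a function of the busy flags that solves the Poisson equation $\Delta V_l=db_l-\theta$ in the saturated network. Put $Y_l=Q_l+V_l$. In a general state,
\[
\Delta Y_l=-\varepsilon+R_l,\qquad R_l=\theta-db_l+\Delta V_l .
\]
The function $R_l$ depends only on the statuses and not on $\lambda$. It vanishes when no node is empty.

Two quantities, both taken at $\lambda=\theta$, determine the delay. The first is the asymptotic covariance per slot, $\Gamma_{il}$, of the net inputs (arrivals minus departures) of nodes $i$ and $l$ in the saturated network. It equals the mean product of the one-slot increments of $Y_i$ and $Y_l$ there. Since the arrivals are independent, both $\Gamma_{11}-\Gamma_{12}$ and $\Gamma_{11}+(N-1)\Gamma_{12}$ are at least $\theta(1-\theta)$.

For the second, consider the face on which only node 2 is unsaturated. While $Q_2>0$, the process $Y_2$ is a nonnegative martingale with bounded increments whose variance is bounded below. So the queue empties almost surely, and the chain returns to $o$. The face therefore has an invariant measure $\nu$ with finite point masses, unique up to scale. Define
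\[
\gamma=\frac{\nu(R_1)}{\nu(R_1)-\nu(R_2)} .
\]
The proof below shows that the denominator is not zero.

\begin{theorem}\label{th:delay}
Consider Aloha with equal rates. Suppose that $M\ge N-1$ with either protocol, or that the protocol is buffering and (a) or (b) of Theorem~\ref{th:scarce} holds. Then $W=O(1/(\theta-\lambda))$ as $\lambda\uparrow\theta$. If $p\le1/N$ as well, then
\begin{equation}\label{eq:HT}
\lim_{\lambda\uparrow\theta}(\theta-\lambda)W=\frac{\Gamma_{11}-(N-1)\gamma\,(\Gamma_{11}-\Gamma_{12})}{2\theta}>0 .
\end{equation}
\end{theorem}

By symmetry, $V_l$ depends only on $(b_l,k)$. Thus $\theta$ and $\Gamma$ come from a chain with at most $2(M+1)$ states, and $\gamma$ comes from a quasi-birth-and-death process with as many phases.

\subsection{The Order of the Delay}

Under the hypotheses of the theorem, \eqref{eq:F} holds with a single $\delta$ for all $\lambda\in[\theta/2,\theta]$, because the bounds above are continuous in $\lambda$. All constants below are uniform on this interval. Stationary moments are finite for $\varepsilon>0$ by Theorems~\ref{th:region} and~\ref{th:scarce}.

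Fix $i\ne j$. Let $\Psi$ equal $\Phi_{ij}$ when $Q_i\ge1$, $-\Phi_{ji}$ when $Q_j\ge1$, and $0$ when both nodes are empty. The definitions agree where they overlap. Put
\[
Z=Q_i-Q_j-(d/r)(\Psi+b_i-b_j).
\]
By \eqref{eq:D}, $\Delta Z=-(d/r)D_{ij}$ when $Q_i\ge2$, and $\Delta Z=(d/r)D_{ji}$ when $Q_j\ge2$. Lemma~\ref{lem:D} and \eqref{eq:F} then give
\[
\Delta(Z^2)\le C-2(d/r)\delta\,Q_i\one\{b_i=1,\ Q_j=0\}.
\]
Hence $\E[Q_i;\,b_i=1,Q_j=0]$ is bounded in stationarity. From any state with $Q_j\le m$ and $Q_i\ge2$, the statuses are $(\sB,\sE)$ after $2m+2$ slots with probability bounded below. Therefore
\begin{equation}\label{eq:apriori}
\E[Q_i;\,Q_j\le m]\le C_m\qquad(m\ge0).
\end{equation}
Stationarity of $Y_1^2$ gives $\varepsilon\E Y_1=\E[Y_1R_1]+O(1)$, which is bounded by \eqref{eq:apriori}. This proves the first claim of Theorem~\ref{th:delay}.

\subsection{Two Queues Are Rarely Short Together}

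\begin{lemma}\label{lem:corner}
Under the hypotheses of Theorem~\ref{th:delay}, let $p\le1/N$ and $\lambda=\theta$. Consider a face whose set $J$ of unsaturated nodes has $|J|\ge2$. Let $\partial$ be its set of states with an empty node. Then every invariant measure on this face with finite mass on $\partial$ is zero.
\end{lemma}

\begin{proof}
Start from $o$, and let $\tau\le\infty$ be the return time. A nonzero invariant measure charges $o$. Iterating the invariance equation shows that its mass on $\partial$ is at least its mass at $o$ times $\E\sum_{t<\tau}\one_\partial(X_t)$. We show that this expectation is infinite.

\emph{Step 1: a submartingale.} Let $H_t(k)$ be the mean number of completions in $t$ slots of the saturated network, started with $k$ busy nodes. Couple the networks started from $k+1$ and $k$, using the same outcomes for $k$ busy nodes. Since $gw(g)$ is nondecreasing, we can arrange that a reservation in the first implies one in the second. After one slot, their counts differ by $-1$, $0$ or $1$. The difference is $1$ only if the extra node holds, and $-1$ only if it releases. Induction on $t$ gives $0\le H_t(k+1)-H_t(k)\le d/r$.

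Thus $H=\lim_t(H_t-H_t(0))$ is nondecreasing, and $\Delta H=N\theta-dk$ in saturation. It equals $-\sum_lV_l$ up to a constant. Empty nodes can only lower the probability of a reservation, so in every state
\begin{equation}\label{eq:H}
\sum\nolimits_lR_l=N\theta-dk-\Delta H\ge0 .
\end{equation}
Now use the identity $N\sum_{j\in J}b_j=|J|k-\sum_{i\notin J,\,j\in J}(b_i-b_j)$. By \eqref{eq:D}, \eqref{eq:H} and $D_{ij}\ge0$, the function
\[
L=N\sum_{j\in J}Q_j-|J|H+\frac dr\sum_{i\notin J,\,j\in J}(\Phi_{ij}+b_i-b_j)
\]
has nonnegative drift. It differs from $NU$ by a bounded amount, where $U=\sum_{j\in J}Y_j$. With positive probability, the chain reaches $L\ge L(o)+1$ before $\tau$. Optional stopping then shows that $U$ reaches a large level $m$ before $\tau$ with probability at least $c/m$.

\emph{Step 2: a lower bound.} Outside $\partial$, each $Y_j$ with $j\in J$ has zero drift. For large $m$, the function $F=((U-m/2)^+)^2/m$ thus satisfies $\Delta F\le C(1/U+\one_\partial)\one\{U\ge m/4\}$ on $\{U<m\}$. Stopping at $\tau$ or at level $m$, whichever comes first, gives
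\[
\frac c4\le C\,\E\sum_{t<\tau}\Big(\frac1{U_t}+\one_\partial(X_t)\Big)\one\{m/4\le U_t<m\}.
\]
Summing over powers of $4$, we obtain for every $K>0$
\begin{equation}\label{eq:inf}
\E\sum_{t<\tau}\Big(\frac{\one\{U_t\ge K\}}{U_t}+\one_\partial(X_t)\Big)=\infty .
\end{equation}

\emph{Step 3: an upper bound.} Let $f=U-\|(Y_j)_{j\in J}\|_2\ge0$. The arrivals give the increment of $(Y_j)_{j\in J}$ a variance of at least $\theta(1-\theta)$ in every direction. Since $|J|\ge2$, one such direction is orthogonal to $(Y_j)_{j\in J}$. Taylor's formula therefore gives $\Delta f\le-c/U$ outside $\partial$ when $U\ge K$, for large $K$. By concavity, $\Delta f\le0$ everywhere outside $\partial$. On $\partial$ we have $\Delta f\le C$. Hence
\[
c\,\E\sum_{t<\tau}\frac{\one\{U_t\ge K\}}{U_t}\le f(o)+C\,\E\sum_{t<\tau}\one_\partial(X_t).
\]
With \eqref{eq:inf}, this shows that the last expectation is infinite.
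\end{proof}

\subsection{The Limit}

\begin{proof}[Proof of \eqref{eq:HT}]
Any weak limit of the stationary laws as $\varepsilon\downarrow0$ is stationary for $\lambda=\theta$ on the compact state space. By \eqref{eq:apriori}, it gives no mass to a face with both saturated and unsaturated nodes. By Lemma~\ref{lem:corner}, it gives none to $\Omega_\emptyset$. So the stationary laws converge to the fully saturated one. In particular, $\Pr(Q_j\le m)\to0$ for each $m$. Stationarity of $Y_1^2$ and of $Y_1Y_2$ now gives
\begin{equation}\label{eq:quad}
2\varepsilon\E Q_1=\Gamma_{1l}+2\E[Q_1R_l]+o(1),\qquad l=1,2 .
\end{equation}

Define the measure $\nu_\varepsilon(f)=\E[Q_1f(X)]$. By \eqref{eq:apriori}, every sequence $\varepsilon\downarrow0$ has a subsequence along which $\nu_\varepsilon$ converges weakly on each of the compact open sets $\{Q_2\le m\}$. Call the limit $\nu_0$. Let $P_\lambda$ be the transition kernel. If $f$ is continuous and supported in one of these sets, then
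\[
\nu_\varepsilon(f)-\nu_\varepsilon(P_\lambda f)=\E[(Q_1(1)-Q_1(0))f(X_1)]\to0 .
\]
Also $P_\lambda f\to P_\theta f$ uniformly. So $\nu_0$ is invariant for $P_\theta$, and so is its restriction to each face.

The measure $\nu_0$ is carried by $\{Q_1=\infty,\ Q_2<\infty\}$. By \eqref{eq:apriori}, it has finite mass on the states with an empty node. By Lemma~\ref{lem:corner}, it is therefore carried by the face with $J=\{2\}$, and $\nu_0=c\nu$ for some $c\ge0$. In particular, $\E[Q_1;\text{two nodes are empty}]\to0$.

Put $\alpha_l=c\,\nu(R_l)$. Split $\E[Q_1R_l]$ according to which node is empty, and use symmetry. Along the subsequence, \eqref{eq:quad} becomes
\begin{equation}\label{eq:two}
\lim2\varepsilon\E Q_1=\Gamma_{11}+2(N-1)\alpha_1=\Gamma_{12}+2\alpha_2+2(N-2)\alpha_1 .
\end{equation}
Hence $2(\alpha_2-\alpha_1)=\Gamma_{11}-\Gamma_{12}>0$. So $\gamma$ is well defined, and $2\alpha_1=-\gamma(\Gamma_{11}-\Gamma_{12})$. The limit does not depend on the subsequence, and Little's law gives the formula in \eqref{eq:HT}.

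Finally, $\alpha_2+(N-1)\alpha_1\ge0$ by \eqref{eq:H}. Average the two expressions in \eqref{eq:two} with weights $1/N$ and $(N-1)/N$. The result is at least $(\Gamma_{11}+(N-1)\Gamma_{12})/N>0$.
\end{proof}

\section{Numerical Results}\label{sec:num}

We evaluate the results for Aloha with $N=M=2$ and $d=r=\chi=1$. Here $\theta=p/(1+2p)$.

\subsection{Impact of Arrival Rate}

Saturate node 1 and let $\lambda_2<\theta$. Write $\pi_{\sB\sE}$, $\pi_{\sB\sC}$, and so on, for the stationary probabilities of the statuses, and let $e=\Pr(Q_2=0)$. Then $\pi_{\sC\sB}=\lambda_2$, and queue 2 empties at rate $\lambda_2e$. The balance equations are
\begin{align*}
\pi_{\sB\sE}&=p(1-\lambda_2)(e-\pi_{\sB\sE})+p\lambda_2e,&
\lambda_2&=p(1-p)\pi_{\sC\sC}+p\,\pi_{\sB\sC},\\
\pi_{\sB\sC}&=p(1-p)\pi_{\sC\sC}+p\lambda_2(1-\pi_{\sB\sE}),&
1&=e+\pi_{\sC\sC}+\pi_{\sB\sC}+\lambda_2 .
\end{align*}
Solving them gives
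\[
\theta_1=\pi_{\sB\sE}+\pi_{\sB\sC}=\lambda_2+\frac{p\,(1-\lambda_2/\theta)}{1+p+\dfrac{p^3\lambda_2}{(1-p)(1+p-p\lambda_2)}} .
\]
For $p=0.99$ we have $\theta\approx0.332$, while $\theta_1\approx0.197$ at $\lambda_2=0.1$. By Theorem~\ref{th:region}, the rates $(0.3,0.3)$ are stable and the smaller rates $(0.3,0.1)$ are not. Two backlogged nodes settle into alternate slots, and a node that often empties keeps breaking this pattern. So the saturated network does not dominate the real one.

\subsection{Impact of Queue Interaction on Delay}

For $p=1/2$ we have $\theta=1/4$. Up to a constant, $V_1$ equals $0$, $-5/6$ and $-1/6$ when no node, node 1 and node 2 is busy, respectively. This gives $\Gamma_{11}=7/24$ and $\Gamma_{12}=1/48$. The pair $(R_1,R_2)$ equals $(-1/6,1/6)$ at $(\sC,\sE)$ and $(1/12,5/12)$ at $(\sB,\sE)$. These two states have $\nu$-masses in the ratio $7:4$, so $\gamma=5/22$. By Theorem~\ref{th:delay}, $(\theta-\lambda)W\to81/176\approx0.460$. Ignoring the interaction by setting $\gamma=0$ would give $7/12\approx0.583$.

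\section{Conclusion}\label{sec:conc}

A comparison between two nodes of the same network can take the place of monotonicity in reservation protocols. It gives the stability region for $M\ge N-1$, apart from equality cases. Under the conditions of Theorems~\ref{th:scarce} and~\ref{th:delay}, it also gives the exact capacity with scarce channels and the exact heavy-traffic delay.

Some cases remain open. For buffering, we have not settled loads between $0.83\,\theta$ and $\theta$ when $p>1/N$, $N/2\le M\le N-2$ and $\beta>M/(2M+1)$ all hold, although \eqref{eq:C} remains a computable sufficient condition there. We have not treated switching with $M\le N-2$, or the delay constant for $p>1/N$. The exchange argument uses geometric holding times, so Markov primary activity on the data channels requires a further idea.

\end{document}
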